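# Full Crossing beyond semilattices: how many parents does an atom need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Machine Learning stores a semilattice as a list of subdirectly irreducible components, called atoms. Its basic update, Full Crossing, enforces an axiom by combining atoms two at a time. We ask which other algebras have such an update, and how many old atoms must be combined to make a new one. We call this number the crossing arity. For a finitely generated congruence modular variety, such as one generated by a finite group, ring or module, we give an exact formula for the crossing arity and prove that it is finite if and only if the variety is residually small. Otherwise a single axiom can turn $O(n)$ atoms of bounded size into an unavoidable atom with at least $2^n$ elements. For a locally finite variety containing the semilattices, the crossing arity is finite if and only if congruences extend from subalgebras. Together these results determine the crossing arity of every finite monoid. The symmetric group $S_3$ and the two-element semilattice each need two parents, while no bounded number suffices for their product.

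## 1 Introduction

Several classical algorithms keep an object in decomposed form while constraints arrive one at a time. Gaussian elimination maintains vectors that span a solution space, and the double description method maintains the rays of a cone. In both, each new component is made from at most two old ones, however large the object is.

Algebraic Machine Learning (AML) does the same with Birkhoff's subdirect decomposition. Martin-Maroto, Abderrahaman-Elena, Méndez and de Polavieja [1] encode a task as semilattice axioms and represent a model by its atoms. To enforce an axiom they fill in a two-dimensional table, each entry of which is the union of two atoms. This is Full Crossing, and their practical algorithm selects entries from the same table. They suggest that other algebras could give more expressive encodings.

Birkhoff's theorem supplies atoms in every algebra, but it does not supply the table. We ask when a table of bounded dimension exists, and what its dimension is. Our contributions are:

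1. We define the crossing arity of a variety. When it is finite, one axiom increases the size of a model at most polynomially.
2. For congruence modular varieties we compute it exactly, also for batches of axioms. In the finitely generated case it is finite precisely for the residually small varieties. In the remaining ones, one axiom can force exponential growth, whatever algorithm is used.
3. For locally finite varieties that contain the semilattices, we prove that it is finite precisely when the congruence extension property holds.
4. We evaluate it for all finite groups, commutative rings and monoids, and for semilattices with a symmetry group. Every positive integer occurs.

## 2 Related work

**Algebraic Machine Learning.** The correctness of Full Crossing is proved in [2] and [1, Theorem 11]. These works and the later experiments in [3] use semilattices. On classification axioms, Full Crossing is Berge multiplication, whose cost over many steps is studied in [4]. Our subject is a single step in an arbitrary algebra.

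**Weak distributive laws.** Jónsson's lemma [5] is the prototype of a one-parent rule. Our defining equation is the dual form of Huhn's $k$-distributive law [6], with one variable restricted to principal congruences. The restriction matters: imposed on all congruences of a modular variety, the law collapses to distributivity [7]. In Appendix B.3 we adapt Huhn's method of finding a projective geometry where the law fails.

**Residual smallness.** Ol'shanskii [8] characterized the finite groups that generate residually small varieties. Freese and McKenzie [9, 10] extended this to modular varieties. We use their commutator theory, and our large atoms are the central products of their proof. What we add to that construction is a way to reach them from bounded atoms by one axiom. Residual smallness also appears in work on dualizability [11] and subpower membership [12] for algebras with a cube term. Those results concern the relations defining a subalgebra of a product. Ours concern its quotients and need no cube term.

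**Principal congruences.** Day [13] reduced congruence extension to principal congruences. Baldwin and Berman [14] showed that, in a locally finite variety, it makes principal congruences first-order definable. The easy half of Theorem 2 follows their argument. Definability is different from finite crossing arity: the quaternion group generates a variety with definable principal congruences and $S_3$ does not [15], whereas their crossing arities are $\infty$ and $2$. Congruence extension for groups and semigroups is studied in [16]. The algebras of Appendix C are assembled in the manner of Płonka sums [17].

## 3 Framework

### 3.1 Models, atoms and axioms

A *variety* $\mathcal V$ is the class of all algebras satisfying a set of identities. Ours are nontrivial, have finitely many basic operations, and are *locally finite*: the free algebra $F_{\mathcal V}(n)$ on $n$ generators is finite for every $n$. The variety generated by a finite algebra is locally finite.

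A *model* is a finite algebra $A\in\mathcal V$. Its congruences form a lattice with least element $0$. An *atom* is a congruence $\eta$ for which $A/\eta$ is subdirectly irreducible. An *atomization* is a family of atoms $\eta_i$ with meet $0$, and its *size* is $\sum_i|A/\eta_i|$. In a semilattice, a non-null atom $\phi$ of [1] gives the congruence with classes $\{x:\phi<x\}$ and $\{x:\phi\not<x\}$.

An *axiom* is an equation $a=b$ between elements of $A$. Enforcing it as freely as possible gives $A/\theta$, where $\theta=\mathrm{Cg}(a,b)$ is the *principal congruence* generated by the pair.

### 3.2 The crossing table

For a set $I$ of indices, write $\eta_I=\bigwedge_{i\in I}\eta_i$. The algebra $A/\eta_I$ is the part of the model seen by the atoms in $I$. We can enforce the axiom there, obtaining $A/(\theta\vee\eta_I)$, and split the result into atoms. These atoms fill cell $I$ of the table, and the members of $I$ are their *parents*.

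The cells with at most $k$ parents atomize $A/\theta$ exactly when

$$\theta=\bigwedge_{|I|\le k}(\theta\vee\eta_I).\tag{1}$$

**Definition.** The *crossing arity* $\kappa(\mathcal V)$ is the least $k\ge1$ such that (1) holds for every model, atomization and axiom. It is $\infty$ if there is no such $k$. Allowing $\theta$ to be generated by $m$ axioms defines $\kappa_m(\mathcal V)$. For a finite algebra $G$, $\kappa(G)$ refers to the variety it generates.

The definition is unchanged if we allow any finite family of congruences with meet $0$. One parent suffices exactly when all models have distributive congruence lattices, as lattices and Boolean algebras do. If $\kappa=k$, one axiom takes an atomization of size $s$ to one of size at most $s^{2k}$. These facts are proved in Appendix A.

At the other extreme, we say that $\mathcal V$ *explodes* if for every $n$ some model has an atomization of size $O(n)$, and an axiom after which every atomization has size at least $2^n$. This property refers to no particular algorithm, and it implies $\kappa=\infty$.

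**Example 1.** Take $A=\{1,-1\}\times\{0,1\}\times\{0,1\}$ under multiplication, atomized by its coordinates. Put

$$a=(-1,0,1),\quad b=(1,1,0),\quad c=(-1,1,1),\quad d=(1,1,1).$$

The product of the three coordinates is a homomorphism that satisfies $a=b$ and separates $c$ from $d$. No cell with two parents separates them:

- Without the first coordinate, $c=d$.
- Without the second, $c=a\equiv b=b^2\equiv a^2=d$.
- Without the third, $c=cb\equiv ca=a^2\equiv b^2=d$.

So adding signs to a semilattice already requires a third parent.

### 3.3 In modular varieties, crossing is possible exactly when atoms are bounded

A variety is *congruence modular* if its congruence lattices are modular. Its congruences then have a commutator $[\alpha,\beta]$, which generalizes the commutator of normal subgroups and the product of ideals in a commutative ring.

In a modular lattice, call the covers of an element $\alpha$ *points* over $\alpha$. Two distinct points are *perspective* if their join contains a third. An interval $\beta/\alpha$ is a *geometry of rank $r$* if $\beta$ is the join of $r$ independent, pairwise perspective points over $\alpha$. The basic example is the lattice of subspaces of an $r$-dimensional vector space.

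A *witness of rank $r$* consists of a model $A$, a principal congruence $\theta$, and a congruence $\beta\le\theta$ such that $\beta/0$ is a geometry of rank $r$ and $[\theta,\beta]=0$. Let $\rho(\mathcal V)\ge0$ be the supremum of these ranks.

A variety is *residually small* if its subdirectly irreducible members have bounded cardinality.

**Theorem 1** (Appendix B). *Let $\mathcal V$ be congruence modular.*

*(a) For every $m\ge1$, $\kappa_m(\mathcal V)=1+m\,\rho(\mathcal V)$.*

*(b) If $\mathcal V$ is generated by a finite algebra $G$, the following are equivalent:*

- *$\kappa(\mathcal V)$ is finite;*
- *$\mathcal V$ does not explode;*
- *$\mathcal V$ is residually small.*

*In that case $\kappa(\mathcal V)\le|F_{\mathcal V}(|G|+2)|$. In all cases $\kappa(\mathcal V)$ is computable from $G$.*

Repeating a one-axiom table $m$ times would allow $\kappa^m$ ancestors for each atom. Part (a) reduces this to a linear number.

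### 3.4 In varieties containing the semilattices, crossing requires congruence extension

Let $\mathbf 2$ be the algebra on $\{0,1\}$ in which each basic operation returns the product of its arguments, with nullary operations equal to $1$. We say that $\mathcal V$ *contains the semilattices* if $\mathbf 2\in\mathcal V$. Equivalently, each identity of $\mathcal V$ has the same variables on both sides. This covers the varieties obtained by weakening the semilattice laws, and many obtained by adding operations.

A variety has the *congruence extension property* if, in each member, every congruence of a subalgebra is the restriction of a congruence of the whole algebra.

**Theorem 2** (Appendix C). *Let $\mathcal V$ contain the semilattices.*

*(a) If $\mathcal V$ has the congruence extension property, then $\kappa(\mathcal V)<|F_{\mathcal V}(4)|$. Otherwise $\kappa(\mathcal V)=\infty$.*

*(b) Suppose there is a basic binary operation $\odot$ such that, in every member, each $s$ satisfies $s\odot s=s$ or, more generally, $s\odot s'=s$ for some $s'$. If the congruence extension property fails, then $\mathcal V$ explodes.*

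## 4 Crossing arities of familiar algebras

The results of this section are proved in Appendix D.

### 4.1 Groups and rings

An abelian chief factor $W$ of a finite group $H$ is an irreducible $H$-module. Its *degree* is its dimension over the field $\mathrm{End}_H(W)$.

**Theorem 3.** *Let $G$ be a nontrivial finite group. If a Sylow subgroup of $G$ is nonabelian, the variety of $G$ explodes. Otherwise $\kappa(G)$ is one plus the largest degree of an abelian chief factor of a subgroup of $G$.*

Thus two parents suffice for abelian groups, for $S_3$, and for the simple group $A_5$. The group $\mathbb F_5^2\rtimes S_3$, with the standard two-dimensional action, needs three. The quaternion group explodes.

**Theorem 4.** *Let $R$ be a nonzero finite commutative ring with identity, and let $J$ be its nilradical. Then $\kappa(R)=1$ if $J=0$, and $\kappa(R)=2$ if $J\ne0=J^2$. If $J^2\ne0$, the variety of $R$ explodes.*

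### 4.2 Monoids

Monoids are the most direct generalization of the setting of [1]. An example is still a product of constants, but their order and multiplicity may now matter.

**Theorem 5.** *The crossing arity of a nontrivial finite monoid $M$ is as follows.*

| $M$ | $\kappa(M)$ |
|---|---|
| a group | given by Theorem 3 |
| a semilattice | $2$ |
| any other commutative monoid satisfying $x^{\ell+1}=x$ for some $\ell\ge1$ | $3$ |
| any other monoid | $\infty$, and its variety explodes |

In particular, among finite monoids with no nontrivial subgroup, only semilattices have a Full Crossing.

### 4.3 Semilattices with symmetries

One way to add domain structure to AML is to include symmetries, such as cyclic shifts of an image, as unary operations.

**Theorem 6.** *For a finite group $\Gamma$, the variety of semilattices with an action of $\Gamma$ by automorphisms has crossing arity $|\Gamma|+1$.*

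The trivial group recovers the two parents of [1].

## 5 Discussion

The existence of a subdirect decomposition and the ability to update it locally are separate properties. Among monoids, AML can be enriched with counting modulo an integer at the price of a third parent. Counting up to a threshold of two or more, or remembering which of two symbols came first, permits exponential growth in one step.

The two criteria cannot be exchanged. The variety of $S_3$ has crossing arity two and lacks congruence extension. The monoid $S_3\times\mathbf 2$ generates a residually small variety, since its subdirectly irreducible members are groups of bounded size, possibly with a zero adjoined [18]. Yet it explodes by Theorem 5. Two algebras that each support Full Crossing therefore need not support it together.

## 6 Limitations

The classification leaves out varieties that are neither congruence modular nor contain the semilattices. We do not know whether finiteness of $\kappa(G)$ is decidable for arbitrary finite $G$.

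The bounds concern exact updates in the worst case. They say nothing about test accuracy, and polynomial growth in each step can still accumulate over many steps.

Our measure of size ignores the number of generators of a model. For groups, rings and monoids the exploding examples have $O(n)$ generators, but we do not claim this in general.

# Appendices

## A Basic results

**Lemma 7.**

*(i) The value of $\kappa_m$ is unchanged if the $\eta_i$ may be arbitrary congruences with meet $0$.*

*(ii) $\kappa=1$ if and only if every model has a distributive congruence lattice.*

*(iii) If $\kappa=k$ and $A$ has an atomization of size $s$, then $A/\mathrm{Cg}(a,b)$ has one of size at most $s^{2k}$.*

*Proof.* (i) Replace each $\eta_i$ by atoms whose meet it is. A meet of at most $k$ of these atoms lies above some $\eta_I$ with $|I|\le k$. So (1) for the atoms implies (1) for the original family.

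(ii) Distributivity gives (1) with $k=1$. Conversely, applying (i) in $A/(\alpha\wedge\beta)$ gives $\theta\vee(\alpha\wedge\beta)=(\theta\vee\alpha)\wedge(\theta\vee\beta)$ for principal $\theta$. Every congruence is a finite join of principal ones, so the identity follows for all $\theta$ by induction.

(iii) An algebra with $t$ elements has an atomization of size at most $t^2$: choose atoms one by one, each strictly refining the meet of the previous ones. Put $s_i=|A/\eta_i|$. Cell $I$ then contributes at most $\prod_{i\in I}s_i^2$. The sum over $1\le|I|\le k$ is at most $(\sum_i s_i^2)^k\le s^{2k}$. □

We also use Mal'cev's description of congruences. A pair $(c,d)$ lies in the congruence generated by a set $\sigma$ of pairs exactly when a chain joins $c$ to $d$ with steps $\{t(x,\bar e),t(y,\bar e)\}$. Here $(x,y)\in\sigma$, $t$ is a term, and $\bar e$ lists the parameters that occur in it.

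## B Congruence modular varieties

### B.1 Results used from the literature

We need the following facts about finite modular lattices [19].

- The intervals $x/(x\wedge y)$ and $(x\vee y)/y$ are isomorphic, by joining with $y$.
- Elements $p_j$ are *independent* if each meets the join of the others in $0$. In that case $(x_j)\mapsto\bigvee_jx_j$ is a lattice embedding of $\prod_j(p_j/0)$.
- Being equal or perspective is an equivalence relation on points.
- A geometry is the subspace lattice of an irreducible projective space. Its rank is its length, any two of its points are perspective, and its subintervals are geometries. In rank at least four it is the subspace lattice of a vector space.

The next facts hold in every congruence modular variety [10, Chapters 3–5 and 10]. A congruence $\nu$ is *abelian* if $[\nu,\nu]=0$. The *monolith* of a subdirectly irreducible algebra is its least nonzero congruence.

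**(F1)** The commutator is symmetric, satisfies $[\alpha,\beta]\le\alpha\wedge\beta$, distributes over joins, and commutes with taking images in quotient algebras. The condition $[\alpha,\beta]=0$ passes to subalgebras. The largest $\nu$ with $[\nu,\beta]=0$ is the *centralizer* of $\beta$.

**(F2)** Suppose $[\gamma,\mu]=0$ in $S$. Regard $\gamma$ as a subalgebra of $S^2$, and let $\Delta$ be its congruence generated by the pairs $((s,s),(t,t))$ with $(s,t)\in\mu$. Then the diagonal is a union of $\Delta$-classes.

**(F3)** There is a term $\langle x,y,z\rangle$ with the following properties for every abelian congruence $\nu$. On each $\nu$-class it equals $x-y+z$ for an abelian group structure. For every term $t$, whenever $x_i\,\nu\,y_i\,\nu\,z_i$ for all $i$,

$$\langle t(\bar x),t(\bar y),t(\bar z)\rangle=t(\langle x_1,y_1,z_1\rangle,\langle x_2,y_2,z_2\rangle,\dots).$$

**(F4)** Let $\mathcal V$ be generated by a finite algebra $G$. In a subdirectly irreducible member, the centralizer of the monolith has at most $|G|$ classes.

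**(F5)** For such $\mathcal V$, the following are equivalent:

- $\mathcal V$ is residually small;
- its subdirectly irreducible members have a finite size bound;
- it satisfies $\alpha\wedge[\nu,\nu]=[\alpha\wedge\nu,\nu]$;
- in every subdirectly irreducible quotient of a subalgebra of $G$, the centralizer of the monolith is abelian.

### B.2 Fibred powers

Let $\gamma$ be a congruence of a model $S$, and let $X$ be a finite set with $|X|\ge2$. The *fibred power* over $\gamma$ is

$$B=\{u\in S^X: u_x\,\gamma\,u_y\text{ for all }x,y\}.$$

Let $\varepsilon_x$ be the kernel of the projection $\pi_x$. For $\sigma\le\gamma$, let $\sigma_x$ relate the tuples that are $\sigma$-related at $x$ and equal elsewhere. The $\gamma_x$ are independent. A join of congruences $\sigma_x$ at different positions is the corresponding coordinatewise relation.

**Lemma 8.**

*(i) The map $\sigma\mapsto\sigma_x$ is an isomorphism from $\gamma/0$ to $\gamma_x/0$. Its inverse takes images under $\pi_x$.*

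*(ii) If $\mu\le\gamma$ is a point over $0$ and $[\gamma,\mu]=0$, then the $\mu_x$ are pairwise perspective.*

*(iii) For $u,v\in B$, we have $\mathrm{Cg}(u,v)\ge[\mathrm{Cg}(u_x,v_x),\gamma]_x$.*

*Proof.* (i) We have $\gamma_x\wedge\varepsilon_x=0$, $\gamma_x\vee\varepsilon_x=\pi_x^{-1}(\gamma)$ and $\sigma_x=\gamma_x\wedge\pi_x^{-1}(\sigma)$. Apply modularity.

(ii) Fix $x\ne y$. Relate $u$ and $v$ when $(u_x,u_y)\,\Delta\,(v_x,v_y)$ and all other coordinates agree. This congruence lies below $\mu_x\vee\mu_y$, and below neither $\mu_x$ nor $\mu_y$. By (F2) it does not contain $\mu_x$. It is therefore a third point.

(iii) The commutator $[\mathrm{Cg}(u,v),\gamma_x]$ lies below both its arguments. Its image under $\pi_x$ is $[\mathrm{Cg}(u_x,v_x),\gamma]$. Apply (i). □

### B.3 Proof of Theorem 1(a)

**Lower bound.** Let $(A,\theta,\beta)$ be a witness of rank $r\ge1$, and choose a point $\mu\le\beta$. Form the fibred power of $A$ over $\theta$ with $X=\{0,\dots,m\}$. By Lemma 8(i), each $\theta_x$ is generated by one pair of tuples differing only at $x$. Hence $\Theta=\theta_1\vee\dots\vee\theta_m$ is generated by $m$ axioms. Since $\Theta\le\varepsilon_0$, we have $\mu_0\not\le\Theta$.

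Choose independent points $y_1,\dots,y_{mr}$, with $r$ of them below each of $\beta_1,\dots,\beta_m$. By Lemma 8(ii) and transitivity, each is perspective to $\mu_0$. Let $p_i$ be a third point below $\mu_0\vee y_i$, and put $p_0=\mu_0$. Then $\Theta\vee p_i\ge\mu_0$ for every $i$.

The join of the $p_i$ has height $1+mr$, so they are independent. Thus the congruences $\eta_j=\bigvee_{i\ne j}p_i$ have meet $0$. Any $mr$ of them have a common point $p_i$, so the right side of (1) for $\Theta$ and $k=mr$ contains $\mu_0$. Therefore $\kappa_m\ge1+mr$.

**Upper bound.** Suppose (1) fails for some $k\ge1$ and a congruence $\Theta$ generated by $m$ axioms. We show that $k\le m\rho$.

Choose a cover $\Theta^+$ of $\Theta$ below the right side of (1). Choose a minimal index set $J$ with $\Theta^+\not\le\Theta\vee\eta_J$. Then $|J|\ge k+1$. By modularity, $\Theta^+\vee\eta_J$ covers $\Theta\vee\eta_J$, so we may pass to the quotient and assume $\eta_J=0$. For $j\in J$ put

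$$p_j=\eta_{J\setminus\{j\}},\qquad q_j=p_j\wedge\Theta^+,\qquad r_j=p_j\wedge\Theta.$$

The $p_j$ are independent, because $p_i\le\eta_j$ for $i\ne j$. Minimality of $J$ gives $\Theta^+\le\Theta\vee p_j$, and modularity gives $\Theta\vee q_j=\Theta^+$. Hence $q_j$ covers $r_j$.

Put $\alpha=\bigvee r_j$, $\omega=\bigvee q_j$ and $\beta=\omega\wedge\Theta$. The elements $x_j=\alpha\vee q_j$ are independent points over $\alpha$ with join $\omega$. The element $\beta\ge\alpha$ is covered by $\omega$ and contains no $x_j$. So $(x_i\vee x_j)\wedge\beta$ is a third point below $x_i\vee x_j$ whenever $i\ne j$.

It follows that $\omega/\alpha$ is a geometry of rank $|J|$, and $\beta/\alpha$ is a geometry of rank at least $k$. Moreover,

$$[\Theta,\beta]\le\bigvee_j[\Theta,q_j]\le\bigvee_jr_j=\alpha.$$

Let $\delta^j$ be generated by $\alpha$ and the first $j$ axioms, and put $\beta^j=\beta\wedge\delta^j$. Then $\beta^0=\alpha$ and $\beta^m=\beta$. The geometry $\beta^j/\beta^{j-1}$ is isomorphic to $(\beta^j\vee\delta^{j-1})/\delta^{j-1}$. In $A/\delta^{j-1}$, the image of $\delta^j$ is principal, contains the image of $\beta^j$, and centralizes it. So each of these $m$ geometries has rank at most $\rho$. Adding the ranks gives $k\le m\rho$. □

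### B.4 The residually small case

**Lemma 9.** *Let $\mathcal V$ be residually small and generated by a finite algebra $G$. If there is a witness of rank $r\ge1$, then:*

*(i) there is one of rank $r$ in which the centralizer $\nu$ of $\beta$ is abelian and has at most $|G|$ classes;*

*(ii) there is one of rank $r$ generated by at most $|G|+2$ elements.*

*Proof.* (i) Let $(A,\theta,\beta)$ be a witness. All points below $\beta$ have the same centralizer. Indeed, if $[\sigma,\mu]=0$ and $\mu''$ is a third point below $\mu\vee\mu'$, then

$$[\sigma,\mu']\le\mu'\wedge[\sigma,\mu\vee\mu'']\le\mu'\wedge\mu''=0.$$

This common centralizer is $\nu$, and $\beta\le\theta\le\nu$.

Fix a point $\mu\le\beta$ and take $\psi$ maximal with $\psi\wedge\mu=0$. Then $\psi\le\nu$, and $A/\psi$ is subdirectly irreducible with monolith the image of $\mu$. The condition $[\sigma,\mu]\le\psi$ is equivalent to $[\sigma,\mu]=0$, so the centralizer of this monolith is the image of $\nu$. By (F4), $\nu$ has at most $|G|$ classes.

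By (F5), $\beta\wedge[\nu,\nu]=[\beta,\nu]=0$. Passing to $A/[\nu,\nu]$ therefore preserves the geometry and its centralizer, and makes the centralizer abelian.

(ii) Take a witness as in (i), with $\theta=\mathrm{Cg}(a,b)$. Let $D$ be generated by $a$, $b$ and one representative of each $\nu$-class. We show that restriction to $D$ is an isomorphism from $\theta/0$ onto $\mathrm{Cg}^D(a,b)/0$.

For a polynomial $p(x)=t(x,\bar e)$ of $A$, let $p'$ be obtained by replacing each parameter by its representative. For $(x,y)\in\theta\cap D^2$, (F3) gives

$$p(y)=\langle p(x),p'(x),p'(y)\rangle.$$

Hence, if $p(x)\in D$, then $p(y)\in D$ and $(p(x),p(y))\in\mathrm{Cg}^D(x,y)$. Following Mal'cev chains, we obtain three conclusions:

- $D$ is a union of $\theta$-classes.
- $\theta$ restricts to $\mathrm{Cg}^D(a,b)$.
- Every congruence of $D$ below $\mathrm{Cg}^D(a,b)$ is the restriction of the congruence it generates in $A$.

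It remains to see that restriction reflects inclusion. Let $(x,y)\in\theta$, and let $z$ represent their $\nu$-class. The pair $(\langle x,y,z\rangle,z)$ lies in $\theta$, and therefore in $D^2$. By (F3), it belongs to a congruence $\sigma\le\theta$ exactly when $(x,y)$ does.

The restrictions of $\theta$ and $\beta$ still centralize each other by (F1). They form a witness of rank $r$ in $D$. □

### B.5 The residually large case

**Lemma 10.** *A finitely generated congruence modular variety that is not residually small explodes.*

*Proof.* By (F5) there is a finite subdirectly irreducible $S$ whose monolith $\mu$ has a nonabelian centralizer $\gamma$. In particular $\mu\le\gamma$. By (F1), some $(a,b)\in\gamma$ satisfies $[\mathrm{Cg}(a,b),\gamma]\ne0$, and this commutator contains $\mu$.

For $n\ge3$, form the fibred power $B$ over $\gamma$ with $X=\{1,\dots,2n-1\}$. Lemma 8(iii) gives

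$$\{u_x,v_x\}=\{a,b\}\quad\Longrightarrow\quad\mathrm{Cg}(u,v)\ge\mu_x.\tag{2}$$

Put $\Omega=\bigvee_x\mu_x$. By Lemma 8(ii), $\Omega/0$ is a geometry of rank $2n-1$. Identify it with the subspace lattice of $\mathbb F^X$, with the $\mu_x$ as coordinate axes.

*A model with small atoms.* For odd $j$, let $N_j=\{j-1,j,j+1\}\cap X$. Let $H_j\le\Omega$ be the hyperplane

$$z_{j+1}=z_{j-1}+z_j,\qquad\text{where }z_0=z_{2n}=0.$$

The congruence $\eta_j=H_j\vee\bigwedge_{x\in N_j}\varepsilon_x$ has at most $|S|^3$ classes. Since $H_j$ contains all axes outside $N_j$, modularity gives $\eta_j\wedge\Omega=H_j$.

Tuples related by $\eta_j$ are $\mu$-related on $N_j$, and the sets $N_j$ cover $X$. So $\Lambda=\bigwedge_j\eta_j$ lies below $\Omega$ and equals $\bigwedge_jH_j$. The model $A=B/\Lambda$ consequently has an atomization of size at most $n|S|^6$, with atoms of bounded size.

*The axiom.* Let $u$ be constantly $a$. Let $v$ equal $a$ at odd positions and $b$ at even positions. Put $\theta=\mathrm{Cg}(u,v)$. By (2), $\theta$ contains the even axes. It also lies below $\varepsilon_x$ for every odd $x$. Hence $\theta\wedge\Omega$ is exactly the span of the even axes.

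The equations of $\Lambda$ say that the even coordinates are the partial sums of the odd ones, and that the total is zero. Therefore

$$(\theta\vee\Lambda)\wedge\Omega=(\theta\wedge\Omega)\vee\Lambda=H,\qquad H=\Big\{z:\sum_{j\text{ odd}}z_j=0\Big\}.$$

*A large atom.* Consider any atomization of $B/(\theta\vee\Lambda)$, and view its atoms as congruences of $B$. Since $H<\Omega$, one of them, $\psi$, does not contain $\Omega$. Then $\psi\wedge\Omega=H$, so $\psi$ contains no odd axis.

There are $2^n$ tuples with $a$ at every even position and $a$ or $b$ at each odd position. By (2), they lie in different $\psi$-classes. □

*Proof of Theorem 1(b).* Finite crossing arity excludes explosion by Lemma 7(iii). Absence of explosion gives residual smallness by Lemma 10. In the residually small case, Lemma 9(ii) gives $\rho<|F_{\mathcal V}(|G|+2)|$, because a chain of congruences has length less than the size of the algebra. Part (a) gives the bound on $\kappa$.

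To compute $\kappa$, test the last condition of (F5). If it holds, examine the finitely many quotients of $F_{\mathcal V}(|G|+2)$ for witnesses. □

## C Varieties containing the semilattices

### C.1 Proof of Theorem 2(a)

**Sufficiency.** Let $(c,d)\notin\theta=\mathrm{Cg}(a,b)$ in a model $A$, and let $D$ be generated by $a,b,c,d$. We can choose $I$ with $|I|<|D|\le|F_{\mathcal V}(4)|$ such that $\eta_I$ separates all elements of $D$. Then $D$ embeds in $A/\eta_I$.

If $(c,d)\in\theta\vee\eta_I$, congruence extension in $A/\eta_I$ gives $(c,d)\in\mathrm{Cg}^D(a,b)\subseteq\theta$, a contradiction. This proves (1).

**Necessity.** Day's theorem [13] says that a variety has the congruence extension property if all principal congruences of subalgebras extend. So if the property fails, there are $D\le S$ in $\mathcal V$ and $a,b,c,d\in D$ with

$$(c,d)\in\mathrm{Cg}^S(a,b)\setminus\mathrm{Cg}^D(a,b).\tag{3}$$

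We may take $D$ generated by these four elements, and $S$ by these and the parameters of a Mal'cev chain. Both algebras are then finite.

Let $S^0$ be $S$ with a new element $0$ that is absorbing for every operation. It belongs to $\mathcal V$, being the quotient of $S\times\mathbf 2$ that collapses $S\times\{0\}$.

Let $X$ be the union of $n$ disjoint pairs. Call $Y\subseteq X$ *covering* if it meets every pair. Write $s|_Y\in(S^0)^X$ for the tuple equal to $s$ on $Y$ and to $0$ elsewhere. Define

$$A=\{s|_Y: s\in S,\ Y\subseteq X,\text{ and }s\in D\text{ if }Y\text{ is covering}\}.$$

Operations intersect the sets $Y$. If an intersection is covering, so are all the sets intersected, and hence $A$ is a subalgebra. Let $\eta_x$ be the projection kernels, and put $\theta=\mathrm{Cg}(a|_X,b|_X)$.

For covering $Y$, send $s|_Z$ to $s$ if $Z\supseteq Y$, and to $0$ otherwise. This is a homomorphism $A\to D^0$. Composing it with the map to $(D/\mathrm{Cg}^D(a,b))^0$ shows that

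$$(c|_Y,d|_Y)\notin\theta\qquad\text{for every covering }Y.\tag{4}$$

Now let $I\subseteq X$ with $1\le|I|<n$. Then $I$ is not covering, so the projection of $A$ to $I$ contains a diagonal copy of all of $S$. By (3), $(c|_X,d|_X)\in\theta\vee\eta_I$. Comparison with (4) gives $\kappa\ge n$, and $n$ was arbitrary. □

### C.2 Proof of Theorem 2(b)

Use the same $A$, which has an atomization of size at most $2n(|S|+1)^2$. Among pairs $c,d\in D$ satisfying (3), choose one with a shortest Mal'cev chain in $S$.

Every step of this chain has a parameter. Otherwise that step would be a pair in $\mathrm{Cg}^D(a,b)$, and one of the two remaining pieces would be a shorter example. For a non-covering $Z$, replace each parameter $e$ by $e|_Z$. Since $t(a|_X,\bar e|_Z)=t(a,\bar e)|_Z$, and likewise for $b$, we obtain

$$(c|_Z,d|_Z)\in\theta\qquad\text{for every non-covering }Z.\tag{5}$$

Choose $c',d'\in D$ with $c\odot c'=c$ and $d\odot d'=d$. Consider any atomization of $A/\theta$. By (4), for each of the $2^n$ minimal covering sets $Y$, some atom $\psi$ separates $c|_Y$ from $d|_Y$. Assign to $Y$ this atom together with the $\psi$-classes of $c'|_Y$ and $d'|_Y$.

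This assignment is injective. If $Y\ne Y'$ received the same data, then $Y\cap Y'$ would be non-covering, and modulo $\psi$ we would have

$$c|_Y=c|_Y\odot c'|_Y\equiv c|_Y\odot c'|_{Y'}=c|_{Y\cap Y'}.$$

The same holds for $d$, so (5) would give $c|_Y\equiv d|_Y$, a contradiction.

Hence $\sum_\psi|A/\psi|^2\ge2^n$, and the atomization has size at least $2^{n/2}$. Replacing $n$ by $2n$ completes the proof. □

## D Computation of the crossing arities

### D.1 Groups

*Proof of Theorem 3.* The variety of a finite group is residually small exactly when its Sylow subgroups are abelian [8]. By Theorem 1, it remains to compute $\rho$ in that case. Every finite member is a quotient of a subgroup of some $G^t$, and so has abelian Sylow subgroups too.

*Lower bound.* Let $W$ be an abelian chief factor of $H\le G$, of degree $r$. Pass to a quotient of $H$ in which $W$ is a minimal normal subgroup. The group of $r$-tuples whose entries agree modulo $W$ has the abelian normal subgroup $W^r$, whose submodules form a geometry of rank $r$.

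If $w_1,\dots,w_r$ is a basis of $W$ over its endomorphism field, the density theorem shows that $(w_1,\dots,w_r)$ generates $W^r$ as a module. So $\theta=\beta=W^r$ is a witness.

*Upper bound.* Take a witness as in Lemma 9(i), and identify congruences with normal subgroups. Then $\beta\cong W^r$ for an irreducible module $W$ of some characteristic $p$. A Sylow $p$-subgroup of $A$ contains $\beta$ and is abelian, so it lies in $\nu$. Thus $K=A/\nu$ has order prime to $p$.

Since $\theta\le\nu$ and $\nu$ is abelian, $\theta$ is a cyclic $\mathbb ZK$-module. So is its $p$-part $P$. The kernel and cokernel of multiplication by $p$ on $P$ have the same composition factors. Both are semisimple by Maschke's theorem, so they are isomorphic. The kernel is therefore cyclic, and so is its direct summand $W^r$.

The components of a generator of $W^r$ must be independent over $\mathrm{End}_K(W)$, since a relation among them would hold throughout the submodule they generate. Hence $r$ is at most the degree of $W$.

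Finally, write $A$ as a quotient of $B\le G^t$. Filter $B$ by the kernels of its projections to the first $j$ coordinates. Each factor is $B$-isomorphic to a normal subgroup of some $\pi_j(B)\le G$. By the Jordan–Hölder theorem, $W$ is $B$-isomorphic to a chief factor of some $\pi_j(B)$, which has the same degree. □

### D.2 Commutative rings

*Proof of Theorem 4.* Each of the conditions $J=0$ and $J^2=0$ passes to finite products, subrings and quotients of finite commutative rings. A finite subdirectly irreducible commutative ring is local, and the centralizer of its monolith is its maximal ideal, which is its nilradical. If $J^2\ne0$ in $R$, the same holds in some subdirectly irreducible quotient. So by (F5), the variety is residually small exactly when $J^2=0$.

In that case take a witness as in Lemma 9(i). The ideal $\nu$ is the annihilator of a simple module, so $A/\nu$ is a field. The principal ideal $\theta\le\nu$ is a vector space of dimension at most one over it. Hence $\rho\le1$.

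Equality holds exactly when some finite member has a minimal ideal of square zero, that is, when $J\ne0$. Apply Theorem 1. □

### D.3 Monoids

*Proof of Theorem 5.* In a finite group, inversion is a power, so Theorem 3 applies in the monoid signature. If $M$ is not a group, separating units from non-units maps $M$ onto $\mathbf 2$. Theorem 2 then applies, with $s'=1$.

**The exploding cases.** We give the standard obstructions to congruence extension (compare [16]).

1. Suppose some $s$ satisfies no equation $s^{\ell+1}=s$ with $\ell\ge1$. The submonoid it generates maps onto $\{1,s,0\}$ with $s^2=0$. The square of this monoid maps onto the commutative monoid $\{1,x,y,xy,0\}$ with $x^2=y^2=0$. On the submonoid $\{1,x,xy,0\}$, identifying only $x$ and $0$ is a congruence. Any extension also identifies $xy$ and $0$.

2. Suppose there are distinct idempotents with $ef=e$ and $fe=f$. On the submonoid $\{(1,1)\}\cup\{e,f\}^2$ of $M^2$, identifying only $(e,e)$ and $(f,f)$ is a congruence. Left multiplication by $(e,1)$ shows that it does not extend. The mirror case is the same.

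3. Suppose $M$ has a nonabelian subgroup, and take a minimal one $H$. It belongs to the variety, as a quotient of $H\cup\{1\}$. By the Miller–Moreno theorem, minimal nonabelian finite groups are solvable. So a maximal normal subgroup $N$ is abelian with cyclic quotient, and cannot be central. The diagonal is normal in $N^2$, but its normal closure in $H^2$ contains the nontrivial subgroup $[N,H]\times1$ of $N^2$. Again the congruence does not extend.

If the first case does not occur, $M$ satisfies $x^{\ell+1}=x$ for a common $\ell$, and is a semilattice of completely simple semigroups [20, Chapter 4]. If the second does not occur, these components are groups. If the third does not occur either, they are abelian and $M$ is commutative. All other monoids that are not groups therefore explode.

**The finite cases.** Let $A$ be a finite commutative monoid satisfying $x^{\ell+1}=x$. For $a,b\in A$ put

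$$e=a^\ell,\qquad f=b^\ell,\qquad w=ab^{2\ell-1},\qquad Q=\{x:xe=x\text{ or }xf=x\}.$$

Write $x\approx y$ if $xef=yw^j$ for some $j\ge1$. Since $w^\ell=ef$ and $wef=w$, this is a congruence. We claim that

$$(c,d)\in\mathrm{Cg}(a,b)\iff c=d,\ \text{ or }\ c,d\in Q\text{ and }c\approx d.\tag{6}$$

The right side defines a congruence because $Q$ is an ideal, and it contains $(a,b)$. Conversely, modulo $\mathrm{Cg}(a,b)$ the elements $e,f,ef,w$ coincide and act as the identity on $Q$. This proves (6), which also holds in every quotient of $A$.

Suppose $(c,d)\notin\mathrm{Cg}(a,b)$. If $c\notin Q$, choose three of the $\eta_i$ to preserve the inequalities $c\ne d$, $ce\ne c$ and $cf\ne c$. By (6), their cell separates $c$ from $d$. The case $d\notin Q$ is the same.

Otherwise $c\not\approx d$. If $(cef)^\ell\ne(def)^\ell$, one index preserves this inequality, and hence preserves $c\not\approx d$. If both powers equal $g$, then $cef$ and $def$ lie in different cosets of the subgroup generated by $wg$ in the abelian group $\{x:x^\ell=g\}$. Apply Theorem 3 to the restrictions of the $\eta_i$ to this group. Two indices keep the cosets distinct, so again $c\not\approx d$ in their cell. Thus $\kappa\le3$.

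If $M$ is neither a group nor a semilattice, its variety contains $\mathbf 2$ and a nontrivial cyclic group. Repeat Example 1 with a generator of this group in place of $-1$. By (6), the axiom leaves $c$ and $d$ distinct, but identifies them on every two coordinates. So $\kappa=3$. Semilattices are covered by the next proof with $\Gamma$ trivial; naming an identity element does not change the congruences. □

### D.4 Semilattices with symmetries

*Proof of Theorem 6.* The congruence $\theta=\mathrm{Cg}(a,b)$ is generated, as a semilattice congruence, by the pairs $(ga,gb)$ with $g\in\Gamma$.

**Upper bound.** Let $(c,d)\notin\theta$, say with $c\not\le d$ modulo $\theta$. Let $z$ be the largest element of the class of $d$. Then $d\le z$ and $c\not\le z$. Also $ga\le z$ if and only if $gb\le z$.

For an index set $I$, put $Z_I=\{x:x\le z\text{ modulo }\eta_I\}$. The partition into $Z_I$ and its complement is a semilattice congruence containing $\eta_I$. Every $x\le z$ belongs to $Z_I$, and any $x\not\le z$ can be excluded by adding one index.

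Start with an index that excludes $c$. Whenever exactly one of $ga,gb$ lies in $Z_I$, neither is below $z$, so add an index that excludes that one too. Each $g$ is treated at most once. We end with $|I|\le|\Gamma|+1$ and a partition that contains $\theta\vee\eta_I$ and separates $c$ from $d$.

**Lower bound.** Take all subsets of $\{p\}\cup(\Gamma\times\Gamma)$ under union. Let $\Gamma$ fix $p$ and act by $g(i,j)=(i,gj)$. Agreement on an orbit is a congruence, and these $|\Gamma|+1$ congruences have meet $0$. Put

$$a=\Gamma\times\{1\},\quad b=a\cup\{p\},\quad d=\{(i,j):i\ne j\},\quad c=d\cup\{p\}.$$

No $ga$ or $gb$ is contained in $d$. Hence the partition according to containment in $d$ shows that $(c,d)\notin\theta$.

If the orbit $\{p\}$ is dropped, then $c=d$. If the orbit $\{g\}\times\Gamma$ is dropped, then $ga\subseteq d$, and $d=d\cup ga\equiv d\cup gb=c$. So all $|\Gamma|+1$ parents are needed. □
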